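\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for the Generalized Coupon Collector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every run a collector is offered $d$ distinct coupons, drawn uniformly from $n$ types, and keeps one of which he owns the fewest copies. Xu and Tang showed that, for fixed $m$ and $d$ and $n\to\infty$, completing $m$ sets takes $\frac{n\log n}{d}+\frac nd(m-1)\log\log n+O(mn)$ runs on average. We give a short, self-contained proof that follows a single potential function along the collector's own process. For all $m$ and all $d\le n$, it gives the upper bound of Xu and Tang and a sharper form of their lower bound.
\end{abstract}

\section{Introduction}

A collector who draws one of $n$ equally likely coupons per run needs $nH_n$ runs on average to own all of them, where $H_n=1+\frac12+\cdots+\frac1n$ \cite{Fel}. Newman and Shepp \cite{NS} found the corresponding mean for $m$ complete sets.

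Xu and Tang \cite{XT} studied a version in which the collector has a choice. It comes from wireless scheduling, where a transmitter serves one of the $d$ users with the best channels and must deliver $m$ packets to each of $n$ users \cite{SH}. In each run, independently of the past, the collector is offered a uniformly random set of $d$ \emph{distinct} types, where $1\le d\le n$. He keeps one coupon, of an offered type of which he has the fewest copies, breaking ties arbitrarily. Let $D^d_{m,n}$ be the number of runs until he has at least $m$ copies of every type. The main theorem of \cite{XT} says that, for fixed $m$ and $d$ and $n\to\infty$,
\begin{equation}\label{eq:main}
E(D^d_{m,n})=\frac{n\log n}{d}+\frac nd(m-1)\log\log n+O(mn).
\end{equation}

We reprove \eqref{eq:main} by showing that, for all $m\ge1$ and $1\le d\le n$,
\begin{equation}\label{eq:sandwich}
\frac{E(D^1_{m,n})}{d}\le E(D^d_{m,n})\le\frac{E(D^1_{m,n})}{d}+mn\Big(1-\frac1d\Big).
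\end{equation}
The idea is to value a coupon by the expected time that it would save a collector with $d=1$. Until the collection is finished, the values of the $n$ types add up to $n$, and the least collected type on offer is the most valuable one on offer. So the kept coupon is worth at most the whole offer, and at least the first needed coupon in the offer. These two observations give the two halves of \eqref{eq:sandwich}.

Section~\ref{sec:existing} reviews earlier work and says what we take from it. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:asym} deduces \eqref{eq:main}. The proofs assume no earlier result on coupon collecting, not even for $d=1$. Section~\ref{sec:num} compares the bounds with exact values.

\section{Existing Results}\label{sec:existing}

We group the known results by the range of the parameters.

\begin{itemize}
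\item $d=1$, $m\ge1$ (\cite{NS}). With $S_m(t)=\sum_{k=0}^{m-1}t^k/k!$,
\begin{equation}\label{eq:NS}
E(D^1_{m,n})=n\int_0^\infty\big(1-(1-S_m(t)e^{-t})^n\big)\,dt .
\end{equation}
For fixed $m$ this is $n(\log n+(m-1)\log\log n+c_m+o(1))$, with $c_m$ a constant. Such integrals have a standard interpretation through Poisson processes \cite{Hol}. Quotas that vary from type to type are treated, for example, in \cite{SY}.

\item $d\ge1$, $m=1$ (\cite{SH,DS}). Here the collection time is a sum of independent geometric variables, and for fixed $d$ its mean is asymptotic to $(n\log n)/d$. Doumas and Spektor \cite{DS} recently obtained a full asymptotic expansion of the mean and a Gumbel limit law.

\item $d\ge1$, $m\ge1$ (\cite{XT}). The only earlier proof of \eqref{eq:main} that we know is the original one. Its upper bound, which is the one in \eqref{eq:sandwich}, takes four steps: a comparison with offers that allow repetitions, an iterated coupling which shows that the least-collected rule is optimal, an analysis of the rule ``keep the first needed coupon'' conditioned on the whole sequence of kept coupons, and a calculus inequality. Its lower bound passes through two further collecting processes and loses a factor that accounts for repetitions.\footnote{We refer to the arXiv version of \cite{XT}. The factor is printed there as $\binom nd/n^d$. The probability of no repetition is $d!\binom nd/n^d$, and this is the factor that makes the bounds match asymptotically. The lower bound in \eqref{eq:sandwich} implies both versions.}
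\end{itemize}

We borrow three ideas. The potential below is the integral \eqref{eq:NS} with unequal quotas. Using an expected hitting time as a potential is standard in drift analysis; see He and Yao \cite{HY} and \cite[Section~3.1]{Kot}. Looking at the first needed coupon of an offer is due to Xu and Tang. Our contribution is to make that comparison within a single run, by means of the potential. This removes the auxiliary processes, the optimality theorem, the conditioning and the calculus inequality.

\section{Lower Bound on $E(D^d_{m,n})$}\label{sec:lower}

Write $D=D^d_{m,n}$. The \emph{state} is the vector $x\in\{0,\dots,m\}^n$, where $x_i$ is the number of copies of type $i$ still missing. Type $i$ is \emph{needed} if $x_i>0$ and \emph{complete} otherwise. The kept type has the largest $x_i$ among those offered. A run is \emph{wasted} if all offered types are complete, so exactly $D-mn$ runs are wasted. A given needed type is offered with probability $d/n$, so $E(D)\le mn\cdot n/d<\infty$.

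Let $F_0=1$, and for $a\ge1$ let
\[
F_a(t)=\int_0^t\frac{s^{a-1}e^{-s}}{(a-1)!}\,ds=1-S_a(t)e^{-t},
\qquad\text{so that}\qquad F_a'=F_{a-1}-F_a .
\]
Define the potential
\[
V(x)=n\int_0^\infty\Big(1-\prod_{j=1}^nF_{x_j}(t)\Big)\,dt .
\]
The integrand decays exponentially, and $V(0)=0$. In state $x$, the \emph{value} $g_i$ of type $i$ is the amount by which $V$ falls if a coupon of that type is kept. Thus $g_i=V(x)-V(x-e_i)$ if $i$ is needed, where $e_i$ is the $i$th unit vector, and $g_i=0$ if $i$ is complete.

\begin{lemma}\label{lem}
In every state $x\ne0$, the values are nonnegative, $g_1+\cdots+g_n=n$, and $g_i\ge g_j$ whenever $x_i\ge x_j$.
\end{lemma}

\begin{proof}
Put $\Pi=\prod_jF_{x_j}$. Since $F_{a-1}-F_a=F_a'$ for $a\ge1$, and $F_0'=0$, every type $i$ satisfies
\[
g_i=n\int_0^\infty\frac{F_{x_i}'(t)}{F_{x_i}(t)}\,\Pi(t)\,dt\ \ge\ 0 .
\]
By the product rule, $\sum_ig_i=n\int_0^\infty\Pi'(t)\,dt=n$, because $\Pi(0)=0$ and $\Pi(\infty)=1$. The last claim is clear if $x_j=0$. Otherwise it holds because, for each $t>0$, the ratio
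\[
\frac{F_a(t)}{F_a'(t)}=\int_0^t(s/t)^{a-1}e^{t-s}\,ds
\]
is decreasing in $a\ge1$.
\end{proof}

Let $G_k\ge0$ be the value of the coupon kept in run $k$. Let $E_k$ and $P_k$ denote expectation and probability given the first $k-1$ runs. The sum $G_1+\cdots+G_D$ telescopes to $V(m,\dots,m)$, and the event $\{D\ge k\}$ is determined by the first $k-1$ runs. Taking expectations term by term gives
\begin{equation}\label{eq:tel}
V(m,\dots,m)=E\Big(\sum_{k=1}^{D}E_k(G_k)\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
For all $m\ge1$ and $1\le d\le n$,
\[
E(D^1_{m,n})=V(m,\dots,m)\le d\,E(D^d_{m,n}).
\]
\end{theorem}

\begin{proof}
The value of the kept coupon is at most the total value of the offer, and each type is offered with probability $d/n$. Hence, for $k\le D$,
\[
E_k(G_k)\le\frac dn\sum_{i=1}^ng_i=d,
\]
with equality when $d=1$. Substituting this in \eqref{eq:tel} gives both assertions.
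\end{proof}

The equality in Theorem~\ref{thm:lower} is formula \eqref{eq:NS}, which we have therefore also proved.

\section{Upper Bound on $E(D^d_{m,n})$}\label{sec:upper}

We now estimate $E_k(G_k)$ from the other side.

\begin{theorem}\label{thm:upper}
For all $m\ge1$ and $1\le d\le n$,
\[
E(D^d_{m,n})\le\frac{E(D^1_{m,n})}{d}+mn\Big(1-\frac1d\Big).
\]
\end{theorem}

\begin{proof}
Condition on the first $k-1$ runs, and suppose that $k\le D$. List the types offered in run $k$ in uniformly random order as $I_1,\dots,I_d$. Let $A_r$ be the event that $I_1,\dots,I_r$ are all complete. Then $A_0\supseteq A_1\supseteq\cdots\supseteq A_d$, where $A_0$ is the sure event and $A_d$ is the event that the run is wasted.

By Lemma~\ref{lem}, the kept type has the largest value in the list. Therefore
\[
G_k\ge\sum_{r=1}^d\mathbf 1_{A_{r-1}}\,g_{I_r},
\]
since only the first needed type in the list can contribute to the sum. Given $I_1,\dots,I_{r-1}$, the type $I_r$ is uniform on the other $n-r+1$ types. On $A_{r-1}$ these types carry the entire value $n$, so the conditional mean of $g_{I_r}$ is $n/(n-r+1)\ge1$. It follows that
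\[
E_k(G_k)\ge\sum_{r=1}^dP_k(A_{r-1})\ge1+(d-1)\,P_k(\text{run $k$ is wasted}).
\]
Substitute this in \eqref{eq:tel}. The expected number of wasted runs is $E(D)-mn$, so
\[
E(D^1_{m,n})=V(m,\dots,m)\ge E(D)+(d-1)\big(E(D)-mn\big),
\]
which rearranges to the claim.
\end{proof}

\section{An Asymptotic Analysis ($n\to\infty$)}\label{sec:asym}

Theorems~\ref{thm:lower} and~\ref{thm:upper} reduce \eqref{eq:main} to the classical case $d=1$. One could finish, as Xu and Tang do, by quoting the estimate of Newman and Shepp. To the accuracy required here it takes only a few lines, which we include.

\begin{theorem}\label{thm:main}
For each $m\ge1$ there is a constant $C_m$ such that, for all $n\ge3$ and $1\le d\le n$,
\[
-C_m\frac nd\ \le\ E(D^d_{m,n})-\frac nd\big(\log n+(m-1)\log\log n\big)\ \le\ C_m\frac nd+mn\Big(1-\frac1d\Big).
\]
In particular, \eqref{eq:main} holds for fixed $m$, uniformly in $d$, and for fixed $m\ge2$ and fixed $d$,
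\[
\lim_{n\to\infty}\frac{E(D^d_{m,n})-(n\log n)/d}{(n(m-1)\log\log n)/d}=1 .
\]
\end{theorem}

\begin{proof}
Put $b=\log n+(m-1)\log\log n$ and $Q(t)=S_m(t)e^{-t}$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it is enough to show that
\[
\frac{E(D^1_{m,n})}{n}-b=\int_b^\infty\big(1-(1-Q)^n\big)\,dt-\int_0^b(1-Q)^n\,dt
\]
stays bounded as $n\to\infty$. The first integrand is at most $nQ$, and the second is at most $e^{-nQ}\le1/(nQ)$. As $S_m$ is a polynomial, $Q'(t)/Q(t)\to-1$ when $t\to\infty$, so l'H\^opital's rule gives
\[
\int_b^\infty Q\,dt\sim Q(b)\qquad\text{and}\qquad\int_0^b\frac{dt}{Q}\sim\frac1{Q(b)}\qquad(b\to\infty).
\]
The two integrals in the first display are thus $O(nQ(b))$ and $O(1/(nQ(b)))$. Both are bounded, since $nQ(b)=S_m(b)/(\log n)^{m-1}\to1/(m-1)!$.
\end{proof}

\section{Numerical Examples}\label{sec:num}

As an illustration, Table~\ref{tab} sets the bounds \eqref{eq:sandwich} beside the exact means computed in \cite[Table~2]{XT}.

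\begin{table}[ht]
\centering
\caption{$m=2$, $n=100$. The bounds are rounded to one decimal place.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
$d$ & 2 & 3 & 4 & 5\\
\hline
Lower bound & 364.4 & 242.9 & 182.2 & 145.8\\
Exact mean & 418.69 & 327.02 & 286.75 & 264.84\\
Upper bound & 464.4 & 376.3 & 332.2 & 305.8\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

The passage from $d=1$ to general $d$ rests on one estimate for a single run. If the run is wasted with probability $q$, then the potential falls on average by at least $1+(d-1)q$ and at most $d$. All but $mn$ of the runs are wasted, which explains both the factor $1/d$ and the error term in \eqref{eq:main}.

For $d\ge2$, the bounds \eqref{eq:sandwich} do not determine the coefficient of $n$ in $E(D^d_{m,n})$. It is known when $m=1$ \cite{DS}. It would be interesting to see whether a finer evaluation of the exact identity \eqref{eq:tel} yields it for $m\ge2$.

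\begin{thebibliography}{9}

\bibitem{DS} Doumas, A. V. and Spektor, S. (2026). Two multi-draw coupon collector models with different retention rules. arXiv:2607.01463.

\bibitem{Fel} Feller, W. (1950). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I. Wiley, New York.

\bibitem{HY} He, J. and Yao, X. (2004). A study of drift analysis for estimating computation time of evolutionary algorithms. \emph{Natural Computing} \textbf{3}, 21--35.

\bibitem{Hol} Holst, L. (1986). On birthday, collectors', occupancy and other classical urn problems. \emph{Internat. Statist. Rev.} \textbf{54}, 15--27.

\bibitem{Kot} K\"otzing, T. (2024). Theory of stochastic drift. arXiv:2406.14589.

\bibitem{NS} Newman, D. J. and Shepp, L. (1960). The double Dixie cup problem. \emph{Amer. Math. Monthly} \textbf{67}, 58--61.

\bibitem{SY} Shank, N. and Yang, H. (2013). Coupon collector problem for non-uniform coupons and random quotas. \emph{Electron. J. Combin.} \textbf{20}(2), P33.

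\bibitem{SH} Sharif, M. and Hassibi, B. (2007). Delay considerations for opportunistic scheduling in broadcast fading channels. \emph{IEEE Trans. Wireless Commun.} \textbf{6}, 3353--3363.

\bibitem{XT} Xu, W. and Tang, A. K. (2011). A generalized coupon collector problem. \emph{J. Appl. Prob.} \textbf{48}, 1081--1094. arXiv:1010.5608.

\end{thebibliography}

\end{document}
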